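# Optimal Regret for Bandit Learning in House Allocation with Existing Tenants and Indifferences

Claude

*Autonomous unpublished manuscript*

## Abstract

House allocation is the basic model for assigning indivisible goods without money. Lin (2025) studied its bandit version when every player owns one house and has strict preferences. That work left three questions open: markets with newcomers and vacant houses, indifferences, and incentives during learning. We answer them on a centralized platform for every group strategy-proof mechanism, including top trading cycles with existing tenants.

Let there be $N$ players, $K$ houses (arms) and $T$ rounds, and let $\Delta$ be the smallest nonzero reward gap. With strict preferences, running the unmodified mechanism on upper confidence bound rankings gives each player $O(N\log T/\Delta^2)$ regret, and no player gains more than this order by misreporting. With ties, a second algorithm attains $O(N\log T/\Delta^2+K\log T/\Delta)$ regret against each player's least favorable tie-breaking. On strict instances, its regret *summed over all players* is $O(N\log T/\Delta^2)$, a factor of $N$ below the known bound for housing markets. The last two bounds have an additive term independent of $T$. We prove matching lower bounds for every efficient group strategy-proof mechanism.

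## 1 Introduction

Dormitory rooms, offices and donor kidneys are usually allocated without prices. In the housing market of Shapley and Scarf (1974), each player owns one house, and the top trading cycles (TTC) mechanism finds an allocation in the core. Most applications also have newcomers and vacant houses, and Abdulkadiroğlu and Sönmez (1999) extended TTC to this setting of *existing tenants*. These mechanisms take rankings as input. When players discover their preferences only by trying the houses, each faces a multi-armed bandit problem, and one player's exploration displaces others.

Two extreme cases have been analyzed. When nobody owns a house, the mechanism is serial dictatorship, for which Wang and Li (2025) prove the optimal regret $O(N\log T/\Delta^2+K\log T/\Delta)$. When everybody owns a house and $K=N$, Lin (2025) gives $O(N\log T/\Delta^2)$. Both assume strict preferences. Lin lists existing tenants, indifferences and incentive compatibility as open problems.

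The obvious approach is to explore uniformly until all rankings are known. It costs $O(K\log T/\Delta^2)$, which is wasteful when there are many vacant houses, and it never stops if a player is indifferent between two houses.

### 1.1 Our Contributions

Our starting point is the argument of Wang and Li (2025). They follow a chain of displaced players up the priority order until they reach a player who is exploring. They then sum inverse squared gaps measured from that player's final arm. We show that such a player exists under every group strategy-proof mechanism, even when there is no priority order. This has four consequences.

- **Existing tenants and incentives.** Upper confidence bound (UCB) rankings give $O(N\log T/\Delta^2)$ regret on strict instances, under arbitrary feasibility constraints (Theorem 1). Reporting them is an approximate equilibrium (Corollary 1).
- **Indifferences and total regret.** The platform can find the exploring player and serve it with a single swap. This gives $O(N\log T/\Delta^2+K\log T/\Delta)$ individual regret with ties, and $O(N\log T/\Delta^2)$ total regret without them (Theorem 2).
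- **Optimality.** These orders cannot be improved for any efficient group strategy-proof house allocation mechanism (Theorem 3).
- **Necessity.** The guarantee of Theorem 1 fails for every mechanism that is not group strategy-proof (Theorem 4).

Neither algorithm needs to know $T$ or $\Delta$.

## 2 Related Work

Liu et al. (2020) introduced the platform that runs a matching mechanism on UCB rankings. For deferred acceptance they prove $O(NK\log T/\Delta^2)$ player-pessimal regret and approximate incentive compatibility, and they show that player-optimal regret can be linear. Jagadeesan et al. (2021) apply optimism to markets with transfers. Sankararaman et al. (2021) prove the lower bound for serial dictatorship. Kong and Li (2023) and Kong et al. (2024) improve the upper bounds for two-sided markets, and the latter also sharpen the UCB analysis under the $\alpha$-condition. Kong et al. (2025) allow ties in two-sided markets and obtain $O(NK\log T/\Delta^2)$ regret against each player's worst stable matching. Our benchmark for ties is the analogue of theirs.

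The closest works are Wang and Li (2025), Lin (2025) and Xu et al. (2026). The last determines the exact asymptotic regret region of serial dictatorship for Gaussian instances with distinct favorite arms. It also shows that the scheduling of exploration decides who pays for it. Our constants are not exact, but our bounds hold at every horizon, on every instance and for the whole class of mechanisms. Table 1 compares the results.

The equivalence between group strategy-proofness and the monotonicity of Maskin (1999) is known (Pápai, 2000; Takamiya, 2001; Root and Ahn, 2025). The preference reversal formulation comes from Eliaz (2004). We include a proof in Lemma 1 and claim no novelty for it. Exploring near a current best action is also a familiar device (Combes and Proutiere, 2014).

**Table 1.** Regret in one-sided allocation, omitting terms independent of $T$. GSP means group strategy-proof. A dagger marks a sum of individual bounds.

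| | Mechanism | Ties | Individual regret | Total regret |
|---|---|---|---|---|
| Wang and Li (2025) | serial dictatorship | no | $O(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta})$ | $O(\frac{N^2\log T}{\Delta^2})^\dagger$ |
| Lin (2025) | TTC, $K=N$ | no | $\Theta(\frac{N\log T}{\Delta^2})$ | $O(\frac{N^2\log T}{\Delta^2})^\dagger$ |
| Xu et al. (2026) | serial dictatorship, distinct favorites | no | exact asymptotics | exact asymptotics |
| Theorem 1 | any GSP, any constraints | no | $O(\frac{N\log T}{\Delta^2})$ | $O(\frac{N^2\log T}{\Delta^2})^\dagger$ |
| Theorems 2, 3 | any efficient GSP | no | $\Theta(\frac{N\log T}{\Delta^2})$ | $\Theta(\frac{N\log T}{\Delta^2})$ |
| Theorems 2, 3 | any efficient GSP | yes | $\Theta(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta})$ | $O(\frac{NK\log T}{\Delta^2})$ |

## 3 Preliminaries

There are players $p_1,\dots,p_N$, arms $1,\dots,K$, and a set $\mathcal X\subseteq[K]^N$ of feasible assignments. In *house allocation*, $K\ge N$ and $\mathcal X$ consists of all injective assignments.

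In round $t$ the platform chooses $A(t)\in\mathcal X$. The successive rewards of $p_i$ from arm $k$ are i.i.d., 1-subgaussian and independent of the other reward sequences. Their mean is $\mu_{i,k}\in[0,1]$. Let $\Delta$ be the smallest nonzero value of $|\mu_{i,k}-\mu_{i,k'}|$, or $1$ if there is none. An instance is *strict* if no player has two equal means. It is *Gaussian* if all rewards are Gaussian with variance one.

A *profile* $\sigma=(\sigma_1,\dots,\sigma_N)$ lists a strict ranking of the arms for each player. We write $k\succ_{\sigma_i}k'$ when $k$ is ranked above $k'$. A *mechanism* $f$ maps profiles to $\mathcal X$.

- $f$ is *efficient* if $f(\sigma)$ is Pareto optimal under $\sigma$ for every $\sigma$.
- $f$ is *group strategy-proof* (GSP) if, at every profile, no coalition can change its reports so that all its members are weakly better off and one is strictly better off.

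**Example.** In a market with existing tenants, some players own one arm each, and there is a priority order on the players. Each remaining player points to its favorite remaining arm. Each arm points to its owner if the owner remains, and otherwise to the remaining player of highest priority. Players on a cycle leave with the arms they point to, and the step repeats (Abdulkadiroğlu and Sönmez, 1999). This is a hierarchical exchange rule, and all such rules are efficient and GSP (Pápai, 2000). Serial dictatorship and TTC are special cases.

A profile is *truthful* if $\mu_{i,k}>\mu_{i,k'}$ implies $k\succ_{\sigma_i}k'$. Define the target set and the benchmark rewards by
$$\mathcal X^*=\{f(\sigma):\sigma\text{ truthful}\},\qquad v_i=\min_{x\in\mathcal X^*}\mu_{i,x_i}.$$
The regret of $p_i$ and the expected number of wrong rounds are
$$R_i(T)=\mathbb E\sum_{t=1}^T\bigl(v_i-\mu_{i,A_i(t)}\bigr),\qquad W(T)=\mathbb E\sum_{t=1}^T\mathbf 1\{A(t)\notin\mathcal X^*\}.$$
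Clearly $R_i(T)\le W(T)$. The *total regret* is $\sum_i\max\{R_i(T),0\}$, so one player's gain cannot offset another's loss.

On a strict instance, $\mathcal X^*$ has a single element $x^*$. For TTC, $R_i$ is then the core regret of Lin (2025). Section 6 discusses the benchmark under ties.

## 4 Algorithm

Let $n_{i,k}(t)$ be the number of samples of the pair $(i,k)$ before round $t$, and let $\hat\mu_{i,k}(t)$ be their average. Set
$$w_{i,k}(t)=\sqrt{\frac{6\log t}{n_{i,k}(t)}},\qquad \mathrm{UCB}_{i,k}(t)=\hat\mu_{i,k}(t)+2w_{i,k}(t).$$
An unsampled pair has index $\infty$. The *UCB ranking* $\sigma_i(t)$ sorts the arms by decreasing index, breaking ties by arm number. We omit $t$ when it is clear.

The first algorithm is the platform of Liu et al. (2020), with $f$ in place of deferred acceptance.

> **Algorithm 1: UCB Reporting**
>
> In each round $t$, collect the UCB rankings and assign $A(t)=f(\sigma(t))$.

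Under Algorithm 1, one player's exploration can move everybody else. The second algorithm, designed for house allocation, confines this effect to two players. It uses three operations.

- A *swap* $z^{i\to k}$ modifies an assignment $z$ by giving arm $k$ to $p_i$. If another player held $k$, that player receives $z_i$.
- A *sweep* is a block of $K$ rounds in whose $u$-th round $p_i$ receives arm $1+((i+u)\bmod K)$. It samples every pair once.
- After $s$ sweeps, a player forms *classes* by sorting the arms by $\hat\mu_{i,k}$ and cutting the list wherever consecutive estimates differ by more than $2r(s)$.

Here
$$r(s)=\sqrt{\frac{2\log(24NKs^3)}{s}},$$
which is decreasing for $s\ge1$ because $\log 24>3$.

> **Algorithm 2: UCB Reporting with Swaps**
>
> Run one sweep, then repeat the following steps.
>
> 1. Each $p_i$ forms its UCB ranking $\sigma_i$ and its classes. It also forms rankings $\tau_i$ and $\rho_i$ that list the classes from best to worst. Within a class, $\tau_i$ follows $\sigma_i$ and $\rho_i$ follows the arm numbers.
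> 2. Compute $y=f(\sigma)$, $x=f(\tau)$ and $z=f(\rho)$.
> 3. *Swap round.* If $x\ne y$, choose $i$ with $x_i\succ_{\tau_i}y_i$ and $y_i\succ_{\sigma_i}x_i$. Assign $z^{i\to y_i}$ and flag the round.
> 4. *Plain round.* If $x=y$, assign $y$. Flag the round if some $i,k$ satisfy $y_i\succ_{\sigma_i}k$ and $\hat\mu_{i,k}-\hat\mu_{i,y_i}>2r(n_{i,y_i})$.
> 5. After every $NK^2$-th flagged round, run another sweep.

Lemma 1 shows that the player required in step 3 exists.

The classes are a cheap guess of the true preferences, since their radius does not grow with $t$. When optimism and this guess lead to different assignments, step 3 identifies a player responsible and gives it the sample it wants. The flags trigger further sweeps, which correct a poor guess.

## 5 Theoretical Analysis

For each pair, define its gap to the target set, and sum the inverse squares:
$$g_{i,k}=\min\{\mu_{i,x_i}-\mu_{i,k}:x\in\mathcal X^*,\ \mu_{i,x_i}>\mu_{i,k}\},\qquad H=\sum_{i,k}\frac1{g_{i,k}^2},$$
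where $\min\emptyset=\infty$. We always have $g_{i,k}\ge\Delta$ and $g_{i,k}\ge v_i-\mu_{i,k}$.

On a strict instance, only arms below $x_i^*$ contribute to $H$, and the $j$-th of them has gap at least $j\Delta$. As in Wang and Li (2025), this gives
$$H\le N\sum_{j\ge1}\frac1{(j\Delta)^2}=\frac{\pi^2N}{6\Delta^2}.\tag{1}$$

**Theorem 1.** *For any feasible set and any GSP mechanism, Algorithm 1 satisfies*
$$W(T)\le 54H\log T+2NK.$$
*On a strict instance, every player therefore has $R_i(T)\le 89N\log T/\Delta^2+2NK$.*

The first term counts exploration, and the second covers first samples and failures of concentration. Strictness forces $K\le1+1/\Delta$, so the second term is of lower order.

**Theorem 2.** *For any GSP house allocation mechanism and any instance, Algorithm 2 satisfies*
$$R_i(T)\le\frac{54N\log T}{\Delta^2}+\frac{54K\log T}{\Delta}+C$$
*for every player, where $C=O\bigl(NK^2\log(2NK/\Delta)/\Delta^2\bigr)$ does not depend on $T$. Its total regret is at most*
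$$108H\log T+\frac{54N\log T}{\Delta^2}+NC.$$
*On a strict instance, this is at most $232N\log T/\Delta^2+NC$.*

The first term of the individual bound pays for sweeps and for other players trying one fixed arm. The second pays for the player's own exploration.

Call an algorithm *consistent* if $\max\{R_i(T),0\}=O(T^\alpha)$ for every player, every $\alpha>0$ and every Gaussian instance.

**Theorem 3.** *Let $f$ be any efficient GSP house allocation mechanism, let $N\ge2$, and let $0<\Delta\le1/4$. For each of*
$$c=\frac{N-1}{2\Delta^2}\qquad\text{and}\qquad c=\frac{2(K-N)}{\Delta},$$
*there are a Gaussian instance with minimum gap $\Delta$ and a player $p_j$ such that every consistent algorithm has $\liminf_T R_j(T)/\log T\ge c$. If $\Delta\le1/(4K)$, the first instance can be taken strict, and consistency on strict instances suffices.*

The larger of these two values is $\Omega(N/\Delta^2+K/\Delta)$. Total regret is at least $R_j(T)$, so the first value also matches the strict total bound of Theorem 2.

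The main difficulty is that a trading cycle can be broken by any of its members, so there is no order on which to run an induction. It is also not enough to find some misordered pair of arms in each wrong round, since that gives only $O(NK\log T/\Delta^2)$. To use (1), we need a player who misorders two particular arms: the one it receives and its target arm.

### 5.1 Proof of Theorem 1

The following lemma supplies that player.

**Lemma 1.** *The following properties of a mechanism are equivalent.*

*(a) It is GSP.*

*(b) Moving an arm $k\ne f_i(\sigma)$ down one position in $\sigma_i$ never changes the assignment.*

*(c) If $f(\sigma)=x$ and, for all $i$, every arm below $x_i$ in $\sigma_i$ is below $x_i$ in $\tau_i$, then $f(\tau)=x$.*

*(d) If $x=f(\tau)$ and $y=f(\sigma)$ differ, then some $i$ has $x_i\succ_{\tau_i}y_i$ and $y_i\succ_{\sigma_i}x_i$.*

*Proof.* (a)⇒(b). Let $\sigma'$ be the modified profile, $x=f(\sigma)$ and $y=f(\sigma')$. If $x_i\ne y_i$, strategy-proofness at both profiles gives $x_i\succ_{\sigma_i}y_i$ and $y_i\succ_{\sigma'_i}x_i$. Only $k$ and its successor changed order, so $x_i=k$, a contradiction. Thus $x_i=y_i$. If $x_j\ne y_j$ for another player, the coalition $\{p_i,p_j\}$ gains by moving from one of the two profiles to the other. Hence $x=y$.

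(b)⇒(c). Sort each $\sigma_i$ into $\tau_i$ by exchanging adjacent arms whose order disagrees with $\tau_i$. Each exchanged pair is ordered differently by $\sigma_i$ and $\tau_i$. By hypothesis, the arm moving down is therefore never $x_i$. By (b), the assignment stays $x$ throughout.

(c)⇒(d). Suppose no such player exists. Build $\rho_i$ by placing $x_i$ and $y_i$ above all other arms. If they differ, order them as in $\tau_i$.

Every arm below $x_i$ in $\tau_i$ is below $x_i$ in $\rho_i$, so $f(\rho)=x$. The only arm that can be above $y_i$ in $\rho_i$ is $x_i$. When it is, $x_i\succ_{\tau_i}y_i$, and our supposition gives $x_i\succ_{\sigma_i}y_i$. So every arm below $y_i$ in $\sigma_i$ is below $y_i$ in $\rho_i$, and $f(\rho)=y$. This contradicts $x\ne y$.

(d)⇒(a). Suppose a coalition changes the true profile $\tau$ to $\sigma$, and the assignment changes. The player given by (d) has $\sigma_i\ne\tau_i$, so it belongs to the coalition. It is strictly worse off. ∎

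The next lemma converts a reversal into a reward gap, even when there are ties.

**Lemma 2.** *Let $f$ be GSP and let $\sigma$ be any profile. Let $\tau$ be the truthful profile that breaks ties as $\sigma$ does. Suppose that $x=f(\tau)$ differs from $y=f(\sigma)$, as it does whenever $y\notin\mathcal X^*$. Then a player as in Lemma 1(d) exists, and every such player satisfies*
$$y_i\succ_{\sigma_i}x_i,\qquad \mu_{i,x_i}-\mu_{i,y_i}\ge g_{i,y_i}.$$

*Proof.* Truthfulness and $x_i\succ_{\tau_i}y_i$ give $\mu_{i,x_i}\ge\mu_{i,y_i}$. Equality is impossible, since $\tau_i$ and $\sigma_i$ order tied arms in the same way. As $x\in\mathcal X^*$, the definition of $g_{i,y_i}$ applies. ∎

We call such a player a *witness*.

Let $\bar\mu_{i,k,s}$ be the average of the first $s$ terms of the reward sequence of $(i,k)$. Define the bad event
$$\mathcal F_t=\Bigl\{\exists\, i,k,\ 1\le s<t:\ |\bar\mu_{i,k,s}-\mu_{i,k}|>\sqrt{6\log t/s}\Bigr\}.$$
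Round $t$ is *good* if $\mathcal F_t$ does not occur.

**Lemma 3.** *In a good round $t\le T$, suppose the UCB ranking of $p_i$ puts $k$ above $k'$, while $\mu_{i,k'}-\mu_{i,k}\ge\gamma>0$. Then*
$$n_{i,k}\le\frac{54\log T}{\gamma^2}\qquad\text{and}\qquad n_{i,k}\le9n_{i,k'}.$$

*Proof.* Assume $n_{i,k}\ge1$, since otherwise both claims are trivial. Both indices are then finite, and
$$\mu_{i,k'}+w_{i,k'}\le\mathrm{UCB}_{i,k'}\le\mathrm{UCB}_{i,k}\le\mu_{i,k}+3w_{i,k}.$$
Thus $3w_{i,k}\ge\gamma$ and $3w_{i,k}\ge w_{i,k'}$. Squaring gives the claims. ∎

**Lemma 4.** *The number $\Phi$ of rounds that are not good satisfies $\mathbb E\Phi\le NK$.*

*Proof.* The subgaussian tail bound (Lattimore and Szepesvári, 2020, Corollary 5.5) gives
$$\mathbb P\bigl(|\bar\mu_{i,k,s}-\mu_{i,k}|>\epsilon\bigr)\le2e^{-s\epsilon^2/2}.\tag{2}$$
Hence $\mathbb P(\mathcal F_t)\le2NK(t-1)/t^3$, and $\sum_{t\ge1}(t-1)/t^3<1/2$. ∎

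We now prove Theorem 1. Consider a good round with $y=A(t)\notin\mathcal X^*$, and charge it to $(i,y_i)$ for a witness $p_i$. By Lemmas 2 and 3,
$$n_{i,y_i}\le\frac{54\log T}{g_{i,y_i}^2}.$$
This count increases in that round, so each pair $(i,k)$ is charged at most $54\log T/g_{i,k}^2+1$ times. Summing and adding Lemma 4 bounds $W(T)$. The strict case follows from (1). ∎

**Corollary 1.** *Let $B=54H\log T+2NK$ and $\bar v_j=\max_{x\in\mathcal X^*}\mu_{j,x_j}$. In Algorithm 1, suppose $p_j$ reports arbitrarily, even using all the means and the whole history, while the others report UCB rankings. Its expected cumulative reward is at most $T\bar v_j+B$. On a strict instance, it gains at most $2B=O(N\log T/\Delta^2)$ by deviating.*

*Proof.* If $p_j$ receives an arm of mean above $\bar v_j$, then $A(t)\notin\mathcal X^*$. A witness is worse off than in some target assignment, so it is not $p_j$. It therefore reports its UCB ranking, and the same charging bounds the expected number of these rounds by $B$. On a strict instance $\bar v_j=v_j$, and following the algorithm earns at least $Tv_j-B$. ∎

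### 5.2 Proof of Theorem 2

Let $s_0$ be the least positive integer with $4r(s_0)<\Delta$. Then $s_0=O(\Delta^{-2}\log(2NK/\Delta))$.

Let $M$ be the largest $s$ at which $|\bar\mu_{i,k,s}-\mu_{i,k}|>r(s)$ for some pair, with $M=0$ if there is none. Put $S=\max\{s_0,M+1\}$. A round outside the sweeps is *late* if at least $S$ sweeps have been completed, and *early* otherwise.

**Lemma 5.** *We have $\mathbb ES\le s_0+1$. In a late round, the classes are the true indifference classes in the true order. Consequently $\tau$ is the profile of Lemma 2, and $z$ equals a fixed assignment $z^*\in\mathcal X^*$.*

*Proof.* By (2), a deviation at $s$ has probability at most $1/(12s^3)$. Thus $\mathbb EM\le\sum_s1/(12s^2)<1$, and $S\le s_0+M$.

After $s\ge S$ sweeps, every count is at least $s$. Every estimation error is therefore at most $r(s)<\Delta/4$. Estimates of tied arms differ by at most $2r(s)$. Estimates of untied arms are correctly ordered and differ by at least $\Delta-2r(s)>2r(s)$. So the cuts fall exactly between indifference classes. In particular, $\rho$ is the same truthful profile in every late round. ∎

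**Lemma 6.** *The following bounds hold on every sample path up to round $T$.*

*(i) At most $NK^2S$ early rounds are flagged.*

*(ii) At most $9NKS$ good, unflagged plain rounds have $A(t)\notin\mathcal X^*$.*

*(iii) For each $(i,k)$, at most $54\log T/g_{i,k}^2$ good late swap rounds choose player $p_i$ and arm $y_i=k$.*

*(iv) At most $54NK\log T/\Delta^2$ good late rounds are flagged.*

*Proof.* All counts are at least one after the first sweep. From then on, a pair can be assigned at most $q$ times while its count is at most $q$.

(i) This follows from step 5.

(ii) Such a round assigns $y=f(\sigma)\notin\mathcal X^*$. Lemma 2 gives a player $p_i$ and an arm $k$ with $y_i\succ_{\sigma_i}k$ and $\mu_{i,k}-\mu_{i,y_i}\ge\Delta$. Suppose $n_{i,y_i}\ge9S$. Lemma 3 gives $n_{i,k}\ge S$, so both estimation errors are at most $r(S)$. Then
$$\hat\mu_{i,k}-\hat\mu_{i,y_i}\ge\Delta-2r(S)>2r(S)\ge2r(n_{i,y_i}),$$
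and the round would be flagged. Hence the round assigns a pair whose count is below $9S$.

(iii) By Lemma 5, the chosen player is a witness. Lemmas 2 and 3 give $n_{i,k}\le54\log T/g_{i,k}^2$, and the swap assigns this pair.

(iv) We show that every such round assigns a pair with count at most $54\log T/\Delta^2$. For swap rounds this was shown in (iii).

For a plain round, let $i,k$ cause the flag. Arm $k$ has a larger estimate than $y_i$ but no larger index, so $n_{i,k}>n_{i,y_i}\ge S$. Both estimation errors are then at most $r(n_{i,y_i})$. The flag condition forces $\mu_{i,k}>\mu_{i,y_i}$, so Lemma 3 applies with $\gamma=\Delta$. ∎

We now prove Theorem 2. By (i) and (iv), the number of rounds spent in sweeps is at most
$$K\left(1+\frac{NK^2S+\Phi+54NK\log T/\Delta^2}{NK^2}\right)\le K+KS+\Phi+\frac{54\log T}{\Delta^2}.$$
Add the rounds that are not good and the rounds counted in (i) and (ii). By Lemmas 4 and 5, the expected number of all these rounds is at most
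$$\frac{54\log T}{\Delta^2}+C,\qquad C=14NK^2(s_0+1).\tag{3}$$
Each costs any player at most one.

A late plain round assigns $y=x\in\mathcal X^*$. So every remaining round either assigns an element of $\mathcal X^*$ or is a good late swap round. In the latter case, $p_j$ keeps $z_j^*$ and loses nothing, except in two situations.

- It is the chosen player and receives some arm $k$. Its loss is at most $g_{j,k}$. By (iii), these losses sum to at most
$$\sum_k\frac{54\log T}{g_{j,k}}\le\frac{54K\log T}{\Delta}.$$
- Another player is chosen and takes $z_j^*$. By (iii), these losses sum to at most
$$\sum_{i\ne j}\frac{54\log T}{g_{i,z_j^*}^2}\le\frac{54(N-1)\log T}{\Delta^2}.$$

Adding (3) proves the individual bound.

For total regret, there are at most $54H\log T$ good late swap rounds, and each harms at most two players. Adding $N$ times (3) proves the total bound. The strict case follows from (1). ∎

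### 5.3 Proof of Theorem 3

Let $N_{i,k}(T)$ count the assignments of arm $k$ to $p_i$ in the first $T$ rounds. We use the change of measure of Lai and Robbins (1985) in the following form.

**Lemma 7.** *Let Gaussian instances $\mu$ and $\lambda$ differ only at $(i,k)$, by an amount $d$. Suppose events $E_T$, determined by the first $T$ rounds, satisfy $\mathbb P_\mu(E_T)+\mathbb P_\lambda(E_T^c)=O(T^{\alpha-1})$ for all $\alpha>0$. Then*
$$\liminf_T\frac{\mathbb E_\mu N_{i,k}(T)}{\log T}\ge\frac2{d^2}.$$

*Proof.* By the chain rule, the relative entropy between the two laws of the history is $D=\mathbb E_\mu N_{i,k}(T)\,d^2/2$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives $\mathbb P_\mu(E_T)+\mathbb P_\lambda(E_T^c)\ge e^{-D}/2$. Take logarithms and let $\alpha\to0$. ∎

**Lemma 8.** *Let $f$ be an efficient house allocation mechanism. Let $\mu$ be a Gaussian instance in which the players have unique and distinct favorite arms, each of mean $3/4$. Suppose $\mu_{i,k}=3/4-\Delta$. Suppose also that, for all small $\epsilon>0$, raising this mean to $3/4+\epsilon$ makes every target assignment give $k$ to $p_i$. Then every consistent algorithm has $\liminf_T\mathbb E_\mu N_{i,k}(T)/\log T\ge2/\Delta^2$.*

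*Proof.* By efficiency, every target assignment of $\mu$ gives each player its favorite. Let $\lambda$ be the raised instance and $E_T=\{N_{i,k}(T)\ge T/2\}$. The regret of $p_i$ is at least $\frac{\Delta T}{2}\mathbb P_\mu(E_T)$ under $\mu$, and at least $\frac{\epsilon T}{2}\mathbb P_\lambda(E_T^c)$ under $\lambda$. Apply Lemma 7 with $d=\Delta+\epsilon$ and let $\epsilon\to0$. ∎

As in Sankararaman et al. (2021) and Lin (2025), we make many players explore the arm of a single player. For an arbitrary mechanism, we find these players by averaging.

For $x\in\mathcal X$ and $i\ne j$, say that a profile has *type* $(x,i,j)$ if:

- $p_i$ ranks $x_j$ first and $x_i$ second;
- every other player $p_h$ ranks $x_h$ first.

By Lemma 1(c), $f$ returns $x$ on all profiles of this type or on none. In the latter case, call $p_i$ a *challenger* of $(x,j)$. The mechanism must then give $x_j$ to $p_i$ on all these profiles, since otherwise $x$ would Pareto dominate its output.

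Let $x'$ be $x$ with the arms of $p_i$ and $p_j$ exchanged. Consider a profile in which both players rank $x_j$ first and $x_i$ second, and every other $p_h$ ranks $x_h$ first. It has both types $(x,i,j)$ and $(x',j,i)$. Its output cannot equal both $x$ and $x'$, so at least one of these triples has a challenger. These pairs partition all triples. Hence some $(x,j)$ has at least $(N-1)/2$ challengers.

Set $\mu_{h,x_h}=3/4$ for all $h$, and $\mu_{i,x_j}=3/4-\Delta$ for each challenger $p_i$. Set all other means to $1/4$. If $\Delta\le1/(4K)$, we may instead give each player's other arms distinct multiples of $\Delta$ in $[0,1/4]$. The instance and its raised versions are then strict.

Lemma 8 applies to $(i,x_j)$ for every challenger. Player $p_j$ never exceeds its benchmark, and it loses at least $1/2$ whenever a challenger holds $x_j$. Therefore
$$\liminf_T\frac{R_j(T)}{\log T}\ge\frac12\cdot\frac{N-1}2\cdot\frac2{\Delta^2}=\frac{N-1}{2\Delta^2}.$$

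For the second bound, fix any $x\in\mathcal X$ and set $\mu_{h,x_h}=3/4$ for all $h$. Give every other arm mean $3/4-\Delta$ for $p_1$, and mean $1/4$ for the other players. Raising the mean of a vacant arm for $p_1$ leaves the favorites distinct. By efficiency, Lemma 8 applies to each of the $K-N$ vacant arms. Each sample of such an arm costs $p_1$ exactly $\Delta$, which gives $2(K-N)/\Delta$. ∎

## 6 Discussion

**Comparison with centralized UCB for deferred acceptance.** Appendix A shows that Theorem 1 holds for no mechanism outside the GSP class. This explains why UCB reporting works for serial dictatorship and TTC but fails in the example of Liu et al. (2020). When staying unmatched is an option, deferred acceptance is GSP exactly when the priorities are acyclic in the sense of Ergin (2002). Theorem 1 thus also bounds player-optimal regret in those markets, with staying unmatched treated as an arm of unlimited capacity.

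**The choice of benchmark under ties.** A more favorable tie-breaking cannot in general be learned with logarithmic regret. Consider TTC with two players, where $p_1$ owns arm 2 and $p_2$ owns arm 1. Let the rewards be Gaussian, with $\mu_1=(1/2,1/2)$ and $\mu_2=(1/4,3/4)$. Trading is the only Pareto optimal assignment.

Suppose a consistent algorithm gave $p_2$ regret $O(\log T)$ against the trade. Then $\mathbb EN_{1,2}(T)=O(\log T)$. Raising $\mu_{1,2}$ by $\epsilon$ makes no trade the target. Lemma 7 with $E_T=\{N_{1,2}(T)\ge T/2\}$ gives $\liminf_T\mathbb EN_{1,2}(T)/\log T\ge2/\epsilon^2$ for every small $\epsilon$, a contradiction.

**Limitations and future work.** Both algorithms use a platform, although it receives only rankings and flags. The incentive guarantee is approximate and concerns Algorithm 1. With ties, it only caps a deviator at its best target reward. Theorem 2 is optimal in the order of the coefficient of $\log T$, but we have not optimized $C$, which dominates at short horizons. Reducing it and removing the platform remain open.

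**Key steps behind the improved bounds.** Lemma 2 replaces the induction over priority levels, so the summation (1) applies to every GSP mechanism. Algorithm 2 then uses the witness to decide which sample to collect. Since all late swaps start from one assignment, a player pays for other players' exploration of only one arm. Appendix B shows that without swaps, the total regret can be $N$ times larger.

## 7 Conclusion

We determined the optimal order of logarithmic regret for house allocation with existing tenants, with and without indifferences, and showed that UCB reporting is approximately incentive compatible on strict instances. The upper bounds hold for every group strategy-proof mechanism, and the lower bounds hold for every efficient one. On strict instances, the whole market can learn at the same logarithmic order of cost that a single player must bear in the worst case.

## A Necessity of Group Strategy-Proofness

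Theorem 1 remains true when players know some of their means and use those means as indices. In a good round, a known arm is never ranked above a better arm, so only unknown pairs are charged. Without group strategy-proofness, one unknown mean is enough to cause failure.

**Theorem 4.** *Let $f$ be a mechanism that is not GSP.*

*(i) There is a strict instance with a single unknown mean on which Algorithm 1 has $W(T)\ge T-96\log T-1$.*

*(ii) Suppose all means are unknown, and an algorithm has $W(T)=O(T^\alpha)$ for all $\alpha>0$ on all strict Gaussian instances. For each $0<\epsilon<1/(2K)$, there is such an instance with $H\le4NK^3$ on which $\liminf_TW(T)/\log T\ge1/(2\epsilon^2)$.*

By (ii), no algorithm attains the bound of Theorem 1 for $f$.

*Proof.* By Lemma 1, there are a profile $\sigma$, a player $p_i$ and an arm $k\ne f_i(\sigma)$ such that moving $k$ down one position changes the assignment. Let $\sigma^u$ be the profile with $k$ moved to position $u$ in the ranking of $p_i$. Write $\sigma=\sigma^\ell$, so that $f(\sigma^\ell)\ne f(\sigma^{\ell+1})$.

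(i) Let $q\le\ell$ be the least position with $f_i(\sigma^q)\ne k$. Choose $u\in\{\ell,\ell+1\}$ with $f(\sigma^u)\ne f(\sigma^q)$. Then $u>q$.

Take deterministic rewards whose true profile is $\sigma^u$. Give the first $q-1$ arms of $p_i$ means in $[3/4,1]$, and its other arms means in $[0,1/4]$. Only $\mu_{i,k}$ is unknown.

Let $\beta_t=2w_{i,k}(t)$, which is infinite before the first sample. We prove by induction that $\beta_t>1/4$. While this holds, $k$ is reported in a position at most $q$.

- In position $q$, the arm is not assigned to $p_i$, and $\beta_{t+1}\ge\beta_t$.
- In an earlier position, the arm is assigned to $p_i$. Its index is at least $3/4$, so $\beta_t\ge1/2$. If this is the first sample, then $\beta_{t+1}\ge2\sqrt{6\log2}$. Otherwise $\beta_{t+1}\ge\beta_t/\sqrt2>1/4$.

The second case requires $n_{i,k}\le96\log T$, so it occurs at most $96\log T+1$ times. Every other round assigns $f(\sigma^q)\ne f(\sigma^u)$.

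(ii) Choose means with true profile $\sigma$, with each player's best mean equal to $1$. Let all consecutive gaps be $1/(2K)$, except that the gap just below $k$ for $p_i$ is $\epsilon$. Since $k\ne x_i^*$, every finite $g_{h,k'}$ is at least $1/(2K)$. Thus $H\le4NK^3$.

Lowering $\mu_{i,k}$ by $2\epsilon$ gives a strict instance with true profile $\sigma^{\ell+1}$ and a different target. Let $E_T$ be the event that $x^*$ is assigned in at most $T/2$ rounds. By Markov's inequality, Lemma 7 applies with $d=2\epsilon$. Every round that assigns $k$ to $p_i$ is wrong, which proves the claim. ∎

## B Total Regret of Algorithm 1

**Proposition 1.** *Consider serial dictatorship with $N=2m$ players and $K=2m+1$ arms. For every sufficiently small $\Delta$, there is a strict Gaussian instance with minimum gap $\Delta$ on which Algorithm 1 satisfies*
$$\liminf_T\frac{\sum_iR_i(T)}{\log T}\ge\frac{N^2}{16\Delta^2}.$$

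*Proof.* Name the arms $c_1,\dots,c_m,b_0,\dots,b_m$, and let the players choose in index order. For $1\le i\le m$:

- $p_i$ has mean $3/4$ on $c_i$ and $3/4-\Delta$ on $b_0$;
- $p_{m+i}$ has mean $3/4$ on $b_{i-1}$ and $1/2$ on $b_i$.

Each player's other means are distinct multiples of $\Delta$ in $[0,1/4]$. The target gives everyone its favorite arm, so no player ever exceeds its benchmark.

Algorithm 1 is consistent by Theorem 1. By Lemma 8, the first $m$ players together hold $b_0$ for at least $(2m/\Delta^2-o(1))\log T$ rounds in expectation.

Call a round *regular* if it is good and no player receives an arm of mean at most $1/4$ that it ranks above one of its two best arms. Lemmas 3 and 4, with $\gamma=1/4$, bound the expected number of other rounds by $864NK\log T+2NK$.

In a regular round, a player receives one of its two best arms whenever either is free at its turn. By induction, each $p_i$ with $i\le m$ receives $c_i$ or $b_0$. If one of them takes $b_0$, then $p_{m+1}$ receives $b_1$, then $p_{m+2}$ receives $b_2$, and so on. These $m$ players lose $1/4$ each. Hence
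$$\liminf_T\frac{\sum_iR_i(T)}{\log T}\ge\frac m4\left(\frac{2m}{\Delta^2}-864NK\right).$$
For sufficiently small $\Delta$, this is at least $m^2/(4\Delta^2)=N^2/(16\Delta^2)$. ∎
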